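# Online Greedy Learning with Detours: Tight Greedy Regret under Semi-bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning the greedy solution of a stochastic set function when the player observes the reward of every prefix she plays. Lin, Li and Chen bounded the greedy regret by $6\Lambda\ln T+O(\Lambda)$, where $\Lambda$ charges each competing element once at every greedy step. We show that these charges can be shared among the steps. Under the same assumptions, we replace the coefficient $6\Lambda$ of $\ln T$ by $4\Psi$, where $\Psi\le\Lambda$ on every instance. On matroids with $n$ elements, rank $m$ and gap $\Delta$, we reduce the worst-case bound from $O(nm^2\ln T/\Delta^2)$ to $O\big(n(m^2+m^{2/3}\ln T)/\Delta^2\big)$. We prove that both terms are optimal up to an absolute constant.

## 1 Introduction

A greedy algorithm builds a solution by repeatedly adding the element of largest marginal reward. When rewards are random and their means are unknown, these choices must be learned while the player collects reward. Lin, Li and Chen [10] formulated this problem for arbitrary accessible set systems and monotone rewards. They measured performance by the *greedy regret*, the cumulative loss against the offline greedy solution.

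Their algorithm OG-UCB runs a separate bandit after each prefix, so an element that competes at $m$ steps is explored $m$ times over. Their matching lower bound uses a set system in which each element is available at only one step. It leaves open whether the repeated exploration is needed under cardinality, matroid or knapsack constraints.

We show that it is not. Let $G_0\subset G_1\subset\cdots$ be the greedy prefixes. If the player inserts an element $e$ early and then resumes the greedy order, a single round reveals the rewards of $G_j+e,\ G_{j+1}+e,\dots$. We call this sequence a *detour*. It tests $e$ at many steps at once, although the noise grows with the distance from the insertion point. Inserting $e$ at every $b$-th step takes about $(m/b+b^2)\ln T/\Delta^2$ rounds. The choice $b=m^{1/3}$ gives the exponent $2/3$.

Our contributions are as follows.

(a) For every accessible set system, Algorithm OG-Detour has a smaller coefficient of $\ln T$ than Theorem 3.1 of [10]. At every horizon its bound is at most an absolute constant times theirs (Theorem 3.1).

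(b) On matroids, Algorithm OG-Rewind has greedy regret $O(n(m^2+m^{2/3}\ln T)/\Delta^2)$. This lowers the worst-case coefficient of $\ln T$ by a factor of order $m^{4/3}$ (Theorem 4.1).

(c) Our hardness coefficient for a single element is of the right order against worst-case noise (Theorem 5.1). Both terms of the matroid bound are necessary for all algorithms (Theorem 5.2).

We have not optimized the absolute constants, and some are large. All proofs are in the appendix.

**Related Work.** To our knowledge, the bound of [10] is the best previous explicit problem-dependent bound in this model. Smaller bounds are known when the reward is known to be linear on a matroid [8, 14]. We borrow from that setting the use of single exchanges to make exploration cheap. Chen and Crawford [2] reuse samples across greedy steps through a known linear parametrization, whereas we assume none. The general theory of structured bandits [6, 3] describes asymptotic regret implicitly, by a program with one variable per action. Here there are exponentially many actions.

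Work on submodular bandits uses other benchmarks. Streeter and Golovin [12] study adversarial $(1-1/e)$-regret, including with prefix feedback. Tajdini, Jain and Jamieson [13] give gap-free bounds against robust greedy with full-bandit feedback. Zhou et al. [15] obtain logarithmic $1/2$-regret without constraints.

Several of our tools are known. Finding a candidate and then verifying it is the framework of Karnin [7]. Our first algorithm finds candidates by OG-UCB [10, 1] with a wider bonus. Our second uses median elimination [4] and the check-and-rewind idea from noisy computation [5, 11]. Hard instances that hide a chain of slightly better sets appear in [10, 13]. The new ingredients are the detour estimator, its hardness coefficient, and the correlated noise that shows it to be tight.

## 2 Preliminaries

We use the model of [10]. Let $E$ have $n$ elements, and write $S+e$ for $S\cup\{e\}$. The family $\mathcal F\subseteq2^E$ is *accessible*: it contains $\emptyset$, and each nonempty member has an element whose removal leaves a member. It is *hereditary* if it is closed under taking subsets. Matroids and knapsack constraints are hereditary.

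Put $\mathcal N(S)=\{e\notin S:S+e\in\mathcal F\}$, and call $S$ *maximal* if $\mathcal N(S)=\emptyset$. Let $m=\max_{S\in\mathcal F}|S|$ and $W=\max_{S\in\mathcal F}|\mathcal N(S)|$.

A *decision sequence* $\sigma=\langle S_0,\dots,S_{m'}\rangle$ has $S_0=\emptyset$ and $S_{k+1}=S_k+s_{k+1}$ with $s_{k+1}\in\mathcal N(S_k)$. It is maximal if its last set is. Its *arms at level* $k<m'$ are the pairs $e|S_k$ with $e\in\mathcal N(S_k)$, and $\Gamma(\sigma)$ is the set of all these arms. If $e\ne s_{k+1}$, we call both $e$ and its arm a *rival* at level $k$.

The rewards $f_1,f_2,\dots$ are i.i.d. random functions on $\mathcal F$ with mean $\bar f$. They satisfy $f_t(\emptyset)=0$ and $f_t(S+e)-f_t(S)\in[0,1]$ for $e\in\mathcal N(S)$. The values of one $f_t$ on different sets may be arbitrarily dependent.

### 2.1 The Greedy Sequence and Its Gaps

The *signed gap* of a rival $e$ at level $k$ of $\sigma$ is
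$$d(e,k)=\bar f(S_{k+1})-\bar f(S_k+e).$$
As in [10], the greedy sequence $\sigma^{\mathsf G}=\langle G_0,G_1,\dots\rangle$ is assumed unique. It is then the only maximal sequence whose signed gaps are all positive. Any other maximal sequence has a negative signed gap at the level where it first leaves $\sigma^{\mathsf G}$.

Let $G$ be the last set of $\sigma^{\mathsf G}$ and $\Gamma_-$ its set of rival arms, which we assume nonempty. We use the following quantities.

- The *unit gap* $\Delta(a)\in(0,1]$ of $a\in\Gamma_-$ is its signed gap, and $\Delta=\min_{a\in\Gamma_-}\Delta(a)$.
- The *cost* of a set $V$ is $(\bar f(G)-\bar f(V))_+$. The largest cost of a maximal set is $\Delta_{\max}\le m$.
- The *sunk-cost gap* $\Delta^*(e|G_k)$ is the largest cost of the last set of a maximal sequence through $G_k+e$.

### 2.2 The Online Problem

In round $t$ the player chooses a decision sequence $\sigma^t$ with last set $S^t$. She then observes $f_t$ on every set of $\sigma^t$ and earns $f_t(S^t)$. Her greedy regret is
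$$R^{\mathsf G}(T)=T\bar f(G)-\sum_{t=1}^T\mathbb E[f_t(S^t)].$$
It is at most the expected total cost of $S^1,\dots,S^T$. Theorem 3.1 of [10] states that OG-UCB satisfies
$$R^{\mathsf G}(T)\le6\Lambda\ln T+\Big(\frac{\pi^2}3+1\Big)\sum_{a\in\Gamma_-}\Delta^*(a),\qquad \Lambda:=\sum_{a\in\Gamma_-}\frac{\Delta^*(a)}{\Delta(a)^2}.\tag{1}$$
Throughout, $O$, $\Omega$ and $\Theta$ hide only absolute constants.

## 3 Detours and Algorithm OG-Detour

**Definition 3.1 (Runs and detours).** Suppose $e$ is a rival of $\sigma$ at every level of an integer interval $I=[u,v]$. For $j\in I$, the *detour* $\pi_j$ begins with
$$S_0,\dots,S_j,\ S_j+e,\ S_{j+1}+e,\ \dots,\ S_v+e .$$
It continues to a maximal set by always adding the first available element in a fixed order of $E$. This order lists the elements of the last set of $\sigma$ first. Thus all the $\pi_j$ end in the same set. If $I$ is a maximal such interval, we call $\rho=(e,I)$ a *run*. The runs partition the rival arms of $\sigma$.

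For any $j,k\in I$,
$$d(e,k)=\big[\bar f(S_{k+1})-\bar f(S_j)\big]-\big[\bar f(S_j+e)-\bar f(S_j)\big]-\big[\bar f(S_k+e)-\bar f(S_j+e)\big].\tag{2}$$
The three brackets can be sampled by playing $\sigma$, $\pi_j$ and $\pi_u$, respectively. Only the middle one needs a special sequence for each $j$. Subroutine 1 therefore uses a small set of *anchors* $j$. It takes tolerances $x\in(0,1]^I$ and estimates each $d(e,k)$ on the scale $x_k$. A sequence that is not maximal is completed arbitrarily when played.

**Subroutine 1** $\mathrm{Batch}(\sigma,e,I,x)$

1. For $w\ge0$, define $K(w)$ by scanning $I$ in a fixed nondecreasing order of $x_k$. If an existing anchor $j$ has $|j-k|\le wx_k$, attach $k$ to $j$. Otherwise add $k$ to $K(w)$ as an anchor, attached to itself.
2. Choose $w\in\{|j-k|/x_k:j,k\in I\}$ minimizing $Q=w^2+\sum_{j\in K(w)}x_j^{-2}$.
3. In separate rounds, play $\sigma$ for $\lceil45(w+1/\min_kx_k)^2\rceil$ rounds, each $\pi_j$ with $j\in K(w)$ for $\lceil10/x_j^2\rceil$ rounds, and $\pi_u$ for $\lceil10w^2\rceil$ rounds.
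4. For each $k$ with anchor $j$, estimate $d(e,k)$ by replacing the brackets of (2) with the corresponding sample means. The third bracket is $0$ when $j=k$.

Algorithm 2 proceeds in *attempts*, each with fresh samples. It needs neither $T$ nor any gap.

**Algorithm 2** OG-Detour. For $L=16,\,16^2,\,16^4,\dots$, make the following attempt.

1. *Pilot.* For $L$ rounds, build a maximal sequence by choosing at each level the arm with the largest $\hat X(a)+100\,\mathrm{rad}(a)$, and play it. Here $\hat X(a)$ is the mean marginal reward over the $N(a)$ plays of $a$ so far, and $\mathrm{rad}(a)=\sqrt{4\ln L/N(a)}$. An unplayed arm has $\hat X=0$ and $\mathrm{rad}=\infty$.
2. *Proposal.* Build a maximal sequence $\sigma$ by following the most played arm at each level. For each rival $a$, with $b$ the chosen arm at its level, put $x(a)=\hat X(b)-\hat X(a)$. Propose $(\sigma,x)$ if $|\Gamma(\sigma)|\le L$ and $x(a)\ge20(\mathrm{rad}(a)+\mathrm{rad}(b))$ for all rivals. Otherwise end the attempt.
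3. *Audit.* Let $r_0=\lceil400\ln L\rceil$. In stage $r=r_0,r_0+1,\dots$, bring the number of batches of every run of $\sigma$ up to $r$, using tolerances $x$. If the average estimate for some rival $a$ is below $0.9\,x(a)$, end the attempt. Otherwise *exploit*: play $\sigma$ for $\lceil e^{7r}\rceil$ rounds.

### 3.1 Regret Bound of OG-Detour

**Definition 3.2 (Hardness coefficient).** For $x\in(0,1]^I$, let
$$H(x)=\max_{\emptyset\ne K\subseteq I}\ \min\Big\{\sum_{k\in K}\frac1{x_k^2},\ \ \min_{j,k\in K,\ j\ne k}\frac{(j-k)^2}{\max\{x_j,x_k\}^2}\Big\},\tag{3}$$
where an empty minimum is $\infty$. For a run $\rho=(e,I)$ of $\sigma^{\mathsf G}$, let $H_\rho$ be the value of $H$ at $x_k=\Delta(e|G_k)$. Let $c_\rho$ be the cost of the set in which its detours end. Summing over the runs of $\sigma^{\mathsf G}$, put
$$\Psi=\sum_\rho c_\rho H_\rho .$$

In (3), inverse squared gaps add up only over levels that are far apart.

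**Theorem 3.1 (Greedy regret bound).** *For every accessible set system and every $T\ge1$, OG-Detour satisfies*
$$R^{\mathsf G}(T)\le4\Psi\ln T+O\Big(\Lambda\ln\big(2\min\{T,\ mW/\Delta\}\big)\Big).$$
*Moreover, $\Psi\le\Lambda$ always, and $\Psi\le2nm^{2/3}/\Delta^2$ on matroids.*

The term $\Lambda\ln T$ of (1) thus stops growing at a polynomial horizon, and only $\Psi$ multiplies $\ln T$ afterwards. The difference can be large. On the uniform matroid instances of Appendix D.4, $\Lambda=\Theta(nm^2/\Delta^2)$.

The theorem is compatible with the lower bound of [10]. In their prize-collecting problem every run has length one, so there is nothing to share.

## 4 The Optimal Rate on Matroids

On matroids, the second term of Theorem 3.1 can be of order $nm^2\Delta^{-2}\ln(n/\Delta)$. In this section we remove that logarithm by also using detours to find the candidate. Checking $\ell$ levels takes a number of rounds sublinear in $\ell$, so we can afford to check at every scale.

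Let $\mathcal F$ be hereditary. Then each element has at most one run (Lemma A.1). The parameter $\epsilon\in(0,1]$ below is a guess for $\Delta$.

**Subroutine 3** $\mathrm{Check}(\sigma,J,\delta)$, for an interval $J$ of $\ell\ge1$ levels of $\sigma$ and $\delta\le1/8$

1. A *vote* on a run $(e,I)$ that meets $J$ averages $\lceil\ln(\ell/\delta)\rceil$ fresh batches on $I\cap J$, with all tolerances $\epsilon$. It is positive if all averages are at least $\epsilon/2$, and negative otherwise.
2. Take these runs in turn. Vote on each until its positive votes outnumber its negative votes, which *clears* it.
3. Accept if all are cleared within $3n$ votes in total. Otherwise stop after $3n$ votes and reject.

**Subroutine 4** $\mathrm{Extend}_s(\sigma)$, with $\delta_s=4^{-s-3}$

1. If $\sigma$ is maximal, return it.
2. If $s=0$, run median elimination (Fact C.2) on the elements available after $\sigma$, with accuracy $\epsilon/2$ and error probability $\delta_0$. Append the winner and return.
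3. Otherwise apply $\mathrm{Extend}_{s-1}$ twice in succession, and Check the new levels with $\delta=\delta_s/2$. If Check accepts, return the result.
4. If it rejects, go back to $\sigma$, apply $\mathrm{Extend}_{s-1}$ twice afresh, and return the result unchecked.

**Algorithm 5** OG-Rewind. For $i=1,2,\dots$, make the following attempt with $\epsilon=2^{-i/2}$.

1. Compute $\sigma=\mathrm{Extend}_{\lceil\log_2m\rceil}(\langle\emptyset\rangle)$. End the attempt if this has not finished after $16C_1mn2^i$ rounds, where $C_1$ is the absolute constant of Lemma C.3.
2. In stage $r=2,3,\dots$, Check all levels of $\sigma$ with $\delta=e^{-2^r}$. On rejection, end the attempt. Otherwise exploit $\sigma$ for $\lceil e^{2^{r-1}}\rceil$ rounds.

**Theorem 4.1.** *Let $\mathcal F$ be hereditary and $c_{\max}=\max_\rho c_\rho$. For every $T\ge1$, OG-Rewind satisfies*
$$R^{\mathsf G}(T)=O\Big(\frac{n\,(m\Delta_{\max}+m^{2/3}c_{\max}\ln T)}{\Delta^2}\Big).$$
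*In particular, on every matroid, $R^{\mathsf G}(T)=O\big(n(m^2+m^{2/3}\ln T)/\Delta^2\big)$.*

## 5 Lower Bounds on the Greedy Regret

We first show that (3) measures the exploration that one run can require. Call an algorithm *consistent* if, on every instance with a unique greedy sequence, the expected number of rounds $t\le T$ with $\sigma^t\ne\sigma^{\mathsf G}$ is $o(T^\eta)$ for all $\eta>0$.

**Theorem 5.1.** *Take any accessible set system and any injective $\bar f$ with $\bar f(\emptyset)=0$ and all marginals in $[1/4,3/4]$. Let $\rho=(e,I)$ be a run of $\sigma^{\mathsf G}$ with $e\notin G$ and unit gaps at most $1/128$. Let $N_e(T)$ count the rounds in which $e$ is the first element chosen outside $G$. There is a reward distribution with mean $\bar f$ under which every consistent algorithm has*
$$\liminf_{T\to\infty}\frac{\mathbb E N_e(T)}{\ln T}=\Omega(H_\rho).$$

The distribution here depends on the run. In comparison, Theorem 3.1 charges $\rho$ for $4H_\rho\ln T$ detours in its leading term.

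The next bound holds for all algorithms, including those that know $\Delta$ and $T$.

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. Let $m\ge C$, $n\ge Cm$, $2^{-m}\le\Delta\le1/400$ and $T\ge(mn/\Delta^2)^2$. Let $\mathcal F$ consist of all sets of size at most $m$. For every algorithm there is an instance with minimum unit gap $\Delta$ on which*
$$R^{\mathsf G}(T)=\Omega\Big(\frac{n\,(m^2+m^{2/3}\ln T)}{\Delta^2}\Big).$$

In this range, Theorems 4.1 and 5.2 determine the optimal worst-case greedy regret over matroids up to an absolute constant. The lower bounds concern general monotone rewards. We do not claim them for submodular rewards.

# Appendix

Appendix A establishes the properties of runs and batches. Appendices B and C analyze the two algorithms, and Appendix D proves the lower bounds.

## A Runs and Batches

**Lemma A.1.**

1. *$H(x)\le\sum_kx_k^{-2}$ and $H(x)\le2|I|^{2/3}/\min_kx_k^2$. If $y_k\le\alpha x_k$ for all $k$, then $H(x)\le\alpha^2H(y)$.*
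2. *$\Psi\le\Lambda$ and $\Delta_{\max}\le\Lambda$.*
3. *In a hereditary system, each element has at most one run in any decision sequence. In a matroid, $c_\rho\le1$ for every run of $\sigma^{\mathsf G}$.*

*Proof.* (1) The first and last claims follow directly from (3). For the second, suppose $|K|\le|I|^{2/3}+1$. Then the sum in (3) is at most $2|I|^{2/3}/\min x_k^2$. Otherwise two members of $K$ are within distance $|I|/(|K|-1)\le|I|^{1/3}$, and the other term gives the bound.

(2) For a run $\rho=(e,I)$ and $k\in I$, the detour $\pi_k$ passes through $G_k+e$. Hence $c_\rho\le\Delta^*(e|G_k)$, and part (1) gives $c_\rho H_\rho\le\sum_{k\in I}\Delta^*(e|G_k)/\Delta(e|G_k)^2$. Summing over runs gives $\Psi\le\Lambda$. A maximal set other than $G$ ends a sequence that first leaves $\sigma^{\mathsf G}$ through some $a\in\Gamma_-$. Its cost is at most $\Delta^*(a)\le\Lambda$.

(3) By heredity, a rival at level $k$ is a rival at all earlier levels. In a matroid, any independent set of size below $m$ can be augmented from $G$. So the completion of a detour adds only elements of $G$, and it ends in $G$ or in $(G\setminus\{g\})+e$ for some $g\in G$. By monotonicity, the cost of the latter set is at most $\bar f(G)-\bar f(G\setminus\{g\})\le1$. ∎

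**Lemma A.2.** *A batch plays at most $22H(x)$ detours and lasts at most $206H(x)$ rounds. If $\hat d$ is the average of $r$ batch estimates of $d=d(e,k)$, then for $\theta>0$ and either sign,*
$$\mathbb P\big[\pm(\hat d-d)\ge\theta x_k\big]\le e^{-9r\theta^2}.$$

*Proof.* Write $H=H(x)$. By the scanning rule, distinct $j,k\in K(\sqrt H)$ satisfy $|j-k|>\sqrt H\max\{x_j,x_k\}$. For this set the second term in (3) exceeds $H$, so the first is at most $H$. The largest candidate $w\le\sqrt H$ in step 2 yields the same anchors. Hence $Q\le2H$.

Since $x_k\le1$, either $w=0$ or $w\ge1$. The number of detours is therefore at most $11Q$. The first level scanned is an anchor, so the number of plays of $\sigma$ is at most $46(w+1/\min x_k)^2\le92Q$. This proves the counts.

The anchor $j$ of $k$ satisfies $x_j\le x_k$ and $|j-k|\le wx_k$. In particular, $|k+1-j|\le x_k(w+1/\min x)$. By (2) the estimate is unbiased. Its samples are independent, and the three kinds lie in intervals of lengths $|k+1-j|$, $1$ and $|k-j|$. The squared ranges of the weighted summands of $\hat d$ thus total at most
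$$\frac{x_k^2}r\Big(\frac1{45}+\frac1{10}+\frac1{10}\Big)=\frac{2x_k^2}{9r}.$$
Hoeffding's inequality completes the proof. ∎

## B Analysis for OG-Detour in Section 3

### B.1 One Attempt

Fix an attempt with pilot length $L$. All probabilities in this subsection are conditional on its being started.

Let $\mu(a)$ be the mean marginal reward of arm $a$. Call $a$ *accurate* if $|\hat X(a)-\mu(a)|\le\mathrm{rad}(a)$ throughout the pilot. By Hoeffding's inequality and a union bound over $N(a)\le L$, this fails with probability at most $2L^{-7}$.

Order $\Gamma(\sigma^{\mathsf G})$ by level. Let $\mathcal E$ be the event that its first $L$ arms are accurate, or all of them if there are fewer. Then $\mathbb P[\mathcal E^c]\le2L^{-6}$.

**Lemma B.1 (Pilot).**

1. *The expected cost of the pilot is $O(\Lambda\ln L)$.*
2. *On $\mathcal E$, any proposal has $\sigma=\sigma^{\mathsf G}$ and $|x(a)-\Delta(a)|\le x(a)/20$ for all $a\in\Gamma_-$.*
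3. *Let $L^*=(C_0mW/\Delta^2)^2$ for a large absolute constant $C_0$. If $L\ge L^*$, a proposal is made on $\mathcal E$.*

*Proof.* (1) Let $a\in\Gamma_-$, and let $b$ be the greedy arm at its level. If both are accurate, $a$ is chosen only when $101\,\mathrm{rad}(a)\ge\Delta(a)$. In that case
$$N(a)\le4\cdot101^2\ln L/\Delta(a)^2+1.\tag{4}$$
Inaccuracy adds at most $4L^{-6}$ to $\mathbb EN(a)$. A round that first leaves $\sigma^{\mathsf G}$ through $a$ costs at most $\Delta^*(a)$. Sum over $a$.

(2) Suppose the proposed $\sigma$ agrees with $\sigma^{\mathsf G}$ up to $G_k\ne G$. The arms of $\sigma^{\mathsf G}$ at levels up to $k$ lie in $\Gamma(\sigma)$. There are thus at most $L$ of them, and they are accurate. By the proposal rule, each rival $a$ of $\sigma$ at level $k$ has signed gap within $x(a)/20$ of $x(a)>0$. So $\sigma$ makes the greedy choice at level $k$. The claim follows by induction.

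(3) For large $C_0$, the condition $L\ge L^*$ implies three things: $L\ge mW$, the bounds (4) sum to at most $L/4$, and $101\sqrt{8\ln L/L}\le\Delta$. On $\mathcal E$, at least $3L/4$ rounds then play $\sigma^{\mathsf G}$, so $\sigma=\sigma^{\mathsf G}$.

When a greedy arm $b$ is chosen for the last time, $N(b)\ge L/2$ and so $101\,\mathrm{rad}(b)\le\Delta$. Comparing its index with that of a rival $a$ at that time gives
$$99\,\mathrm{rad}(a)\le\Delta(a)+101\,\mathrm{rad}(b)\le2\Delta(a).$$
Radii never increase, so at the end $\mathrm{rad}(a)+\mathrm{rad}(b)\le\Delta(a)/21$. Hence $x(a)\ge20\Delta(a)/21\ge20(\mathrm{rad}(a)+\mathrm{rad}(b))$. ∎

Every proposal has at most $L$ rivals, and each satisfies $L^{-1/2}\le x(a)\le1$.

**Lemma B.2 (Audit).** *Condition on the pilot and suppose it yields a proposal.*

1. *If $\mathcal E$ holds, the audit ever ends with probability at most $L^{-6}$.*
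2. *If $\sigma\ne\sigma^{\mathsf G}$, the expected length of the audit is $O(L^2\ln L)$.*

*Proof.* (1) By Lemma B.1(2), ending requires an estimation error of at least $x(a)/20$. By Lemma A.2, this has probability at most
$$L\sum_{r\ge r_0}e^{-9r/400}\le45L^{-8}\le L^{-6}.$$

(2) Some signed gap is negative, so stage $r$ is passed with probability at most $e^{-9(0.9)^2r}=e^{-7.29r}$. The expected number of batches per run is therefore at most $r_0+1$. The expected exploitation time is at most $\sum_{r\ge r_0}2e^{-0.29r}\le1$. One batch of every run takes at most $206\sum_ax(a)^{-2}\le206L^2$ rounds. ∎

### B.2 Proof of Theorem 3.1

The bounds on $\Psi$ follow from Lemma A.1. Let $L_i$ be the pilot length of attempt $i$.

The pilot of attempt $i$ has expected cost $O(\Lambda\ln L_i)$. A wrong proposal has probability at most $2L_i^{-6}$. By Lemma B.2(2), it adds expected cost $O(\Delta_{\max})=O(\Lambda)$.

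Now consider a proposal with $\sigma=\sigma^{\mathsf G}$. Only its detours have positive cost. Stage $r>r_0$ starts by time $T$ only if $e^{7(r-1)}<T$, so each run starts at most $r_0+\frac17\ln T$ batches. By Lemmas A.1(1) and A.2, one batch of every run costs at most

- $22(1.05)^2\Psi\le24.3\Psi$ on $\mathcal E$;
- $22L_i\Psi$ otherwise, because $\Delta(a)\le1\le\sqrt{L_i}\,x(a)$.

The term $r_0$ therefore contributes $O(\Psi\ln L_i)=O(\Lambda\ln L_i)$ in expectation.

For the term $\frac17\ln T$ we sum over all attempts. At most one attempt never ends. By Lemma B.2(1), the expected number of attempts that propose on $\mathcal E$ is thus at most $1+\sum_iL_i^{-6}$. The total contribution is at most
$$\frac{\Psi\ln T}7\Big(24.3\Big(1+\sum_iL_i^{-6}\Big)+44\sum_iL_i^{-5}\Big)\le4\Psi\ln T.$$

The remaining cost is $O(\Lambda Y)$, where
$$Y=\sum_i\ln L_i\cdot\mathbb P[\text{attempt }i\text{ starts by time }T].$$
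The numbers $\ln L_i$ double, and attempt $i>1$ starts by time $T$ only if $L_i<T^2$. Hence $Y=O(\ln(2T))$. Also, an attempt with $L_i\ge L^*$ ends with probability at most $3L_i^{-6}\le1/4$. Hence $Y=O(\ln L^*)=O(\ln(2mW/\Delta))$. ∎

## C Analysis for OG-Rewind in Section 4

**Lemma C.1.** *Check lasts $O(n\ell^{2/3}\epsilon^{-2}\ln(\ell/\delta))$ rounds. If all signed gaps at levels in $J$ are at least $\epsilon$, it rejects with probability at most $\delta$. If one of them is at most $0$, it accepts with probability at most $\delta$.*

*Proof.* The length follows from Lemmas A.1(1) and A.2. Let $r=\lceil\ln(\ell/\delta)\rceil$. By Lemma A.2, a vote on a run whose gaps in $J$ are all at least $\epsilon$ is negative with probability at most $\ell e^{-9r/4}\le\delta^2$. Likewise, a vote on a run with a nonpositive gap in $J$ is positive with probability $p\le\delta^2$.

Clearing a run of the second kind requires a $\pm1$ random walk with upward probability $p$ to reach $+1$. This has probability $p/(1-p)\le\delta$.

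There are at most $n$ runs. On rejection, positive votes thus exceed negative votes by less than $n$, so more than $n$ of the $3n$ votes are negative. If all gaps are at least $\epsilon$, this has probability at most $\binom{3n}n\delta^{2n}\le(8\delta^2)^n\le\delta$. ∎

**Fact C.2 (Median elimination [4]).** *Given at most $n$ arms with rewards in $[0,1]$ and $\delta\le1/2$, median elimination always stops within $O(n\epsilon^{-2}\ln(1/\delta))$ samples. With probability at least $1-\delta$, it returns an arm whose mean is within $\epsilon$ of the best.*

**Lemma C.3.** *There is an absolute constant $C_1$ such that, if $\epsilon\le\Delta$, the call $\mathrm{Extend}_{\lceil\log_2m\rceil}(\langle\emptyset\rangle)$ returns $\sigma^{\mathsf G}$ with probability at least $63/64$ and lasts at most $C_1mn/\epsilon^2$ rounds in expectation.*

*Proof.* $\mathrm{Extend}_s$ always adds $2^s$ elements or reaches a maximal set. We claim that, started at a prefix of $\sigma^{\mathsf G}$, it returns such a prefix with probability at least $1-\delta_s$.

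For $s=0$ this is Fact C.2. For $s\ge1$, an error requires either a false acceptance, or a rejection followed by an error in the second try. By induction and Lemma C.1, a rejection has probability at most $2\delta_{s-1}+\delta_s/2=8.5\delta_s$. Since $\delta_s\le1/256$, the error probability is at most
$$\delta_s/2+8.5\delta_s\cdot2\delta_{s-1}=\delta_s/2+68\delta_s^2\le\delta_s .$$

Measure time in units of $n/\epsilon^2$ rounds. The check inside $\mathrm{Extend}_s$ takes at most $v_s=O(s2^{2s/3})$ units. The worst-case duration from any start satisfies $M_0=O(1)$ and $M_s\le4M_{s-1}+v_s$. Hence $M_s=O(4^s)$.

Let $D_s$ be the largest expected duration from a prefix of $\sigma^{\mathsf G}$. The second recursive call starts from a wrong prefix with probability at most $\delta_{s-1}$. Therefore
$$D_s\le2D_{s-1}+\delta_{s-1}M_{s-1}+v_s+8.5\delta_s\cdot2M_{s-1}=2D_{s-1}+v_s+O(1).$$
Since $\sum_s2^{-s}(v_s+1)$ converges, $D_s=O(2^s)$. ∎

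*Proof of Theorem 4.1.* Consider attempt $i$, given that it starts. Step 1 costs $O(2^imn\Delta_{\max})$. The check in stage $r$ lasts $O(2^inm^{2/3}(\ln m+2^r))$ rounds.

Suppose $\sigma\ne\sigma^{\mathsf G}$. Stage $r$ is then passed with probability at most $e^{-2^r}$. The expected exploitation time is $O(1)$, and the expected checking time is $O(2^inm^{2/3}\ln(2m))=O(2^imn)$.

Suppose $\sigma=\sigma^{\mathsf G}$. Exploitation is then free, and each checking round costs at most $c_{\max}\le\Delta_{\max}$. The last stage $R$ started by time $T$ satisfies $2^R\le4\max\{1,\ln T\}$. Thus
$$\sum_{r=2}^R(\ln m+2^r)\le\ln^2m+R^2+2^{R+1}=O(m^{1/3}+\ln T).$$

In either case, the expected cost of the attempt up to time $T$ is
$$O\big(2^in(m\Delta_{\max}+m^{2/3}c_{\max}\ln T)\big).$$

Let $i^*\ge1$ be the first index with $\epsilon\le\Delta$, so that $2^{i^*}\le2/\Delta^2$. By Lemmas C.1 and C.3 and Markov's inequality, an attempt $i\ge i^*$ ends with probability at most
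$$\frac1{64}+\frac1{16}+\sum_{r\ge2}e^{-2^r}\le\frac14 .$$
Hence $\sum_i2^i\,\mathbb P[\text{attempt }i\text{ starts}]\le3\cdot2^{i^*}$, which proves the first bound. On a matroid, $\Delta_{\max}\le m$ and $c_{\max}\le1$. ∎

## D Proofs of the Lower Bounds in Section 5

We use the chain rule and data processing for KL divergence, Pinsker's inequality, and the Bretagnolle–Huber inequality [9, Chapters 14 and 15]. The last states that, for any event $A$,
$$P(A)+P'(A^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.\tag{5}$$

### D.1 A Noise Process That Hides Distant Changes

A *coin* is a random variable with values $\pm1/2$. It is *fair* if its mean is $0$. For an integer $w\ge1$, let $p_w$ be the distribution on $\mathbb Z$ proportional to $(w-|z|)_+^2$.

**Lemma D.1.** *Let $U\sim p_w$, and let $\zeta_\theta$ be an independent coin of mean $\theta$, where $|\theta|\le1/4$. Then $\mathrm{KL}(U+\zeta_0\,\|\,U+\zeta_\theta)\le24\theta^2/w^2$. In particular, taking $w=1$, $\mathrm{KL}(\zeta_0\|\zeta_\theta)\le24\theta^2$.*

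*Proof.* Write $p=p_w$. Its normalizing constant is $w(2w^2+1)/3$. The mass of $U+\zeta_\theta$ at $z+\frac12$ is $(\frac12+\theta)p(z)+(\frac12-\theta)p(z+1)$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}\le4\theta^2\sum_{z=-w}^{w-1}\frac{(p(z)-p(z+1))^2}{p(z)+p(z+1)}\le8\theta^2\sum_{z=-w}^{w-1}\big(\sqrt{p(z)}-\sqrt{p(z+1)}\big)^2=\frac{48\theta^2}{2w^2+1}.\qquad∎$$

Fix a set $G$, a set $K$ of levels, and integers $w_k\ge1$ such that the *windows* $J_k=\{s\in\mathbb Z:|s-k-1|<w_k\}$, $k\in K$, are disjoint. Put $\phi_k(s)=(1-|s-k-1|/w_k)_+$. Say that $S$ *carries* $e$ if $S\setminus G=\{e\}$.

In each round, draw $U_k\sim p_{w_k}$ and fair coins $\zeta_{e,k}$, all independently. Define
$$Z(S)=\frac1{16}\sum_{k\in K}\Big[\big(\phi_k(|S|)-\phi_k(0)\big)U_k+\phi_k(|S|)\sum_{e\notin G}\mathbb I\{S\text{ carries }e\}\,\zeta_{e,k}\Big].$$
Then $Z(\emptyset)=0$ and $\mathbb EZ(S)=0$. Adding one element changes $Z$ by at most $3/16$. Indeed, at most two of the $U_k$ terms change, each by at most $1$, and the total of the coin terms always lies in $[-\frac12,\frac12]$.

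The *shift* $(e,k,\theta)$ changes the mean of $\zeta_{e,k}$ to $\theta\in[0,\frac14]$. It raises $\mathbb EZ(S)$ by $\theta\phi_k(|S|)/16$ on sets carrying $e$, and leaves all other means unchanged.

A decision sequence *visits* $e$ if one of its sets carries $e$. It *splits* $(e,k)$ if, among its sets with size in $J_k$, some carry $e$ and some do not.

**Lemma D.2.** *A decision sequence visits at most one element and splits at most two pairs. The KL divergence from the law of $Z$ along the sequence to its law after the shift $(e,k,\theta)$ is at most*
$$24\theta^2\Big(\frac{\mathbb I\{\text{visits }e\}}{w_k^2}+\mathbb I\{\text{splits }(e,k)\}\Big).$$

*Proof.* Only the first element chosen outside $G$ can be carried, and the sets carrying it are consecutive. So the status changes at most twice along the sequence. Each split window contains both sizes of such a change, and the windows are disjoint. This proves the first claim.

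If no set with size in $J_k$ carries $e$, the observations do not involve $\zeta_{e,k}$. If the pair is split, we bound the divergence by that of the coin itself. In the remaining case, the sequence visits $e$ and all its sets with size in $J_k$ carry $e$. Then $0\notin J_k$, so $\phi_k(0)=0$. The observations involve $U_k$ and $\zeta_{e,k}$ only through their sum. Apply Lemma D.1 and data processing. ∎

### D.2 Proof of Theorem 5.1

Put $x_k=\Delta(e|G_k)$ and $H=H_\rho$. Let $K$ attain the maximum in (3). Then $\sum_{k\in K}x_k^{-2}\ge H$, and $|j-k|\ge\sqrt H\max\{x_j,x_k\}$ for distinct $j,k\in K$.

Take $w_k=\lceil\sqrt Hx_k/2\rceil$. Since $w_k-1<|j-k|/2$ for all $j\in K\setminus\{k\}$, the windows are disjoint. Let $f_t=\bar f+Z$. Its marginals lie in $[0,1]$.

For $k\in K$, choose $\theta_k\in(16x_k,32x_k)$ so that the mean remains injective after the shift $(e,k,\theta_k)$. This excludes only finitely many values, and $\theta_k\le1/4$. The shifted instance has a unique greedy sequence. That sequence is not $\sigma^{\mathsf G}$, because $G_k+e$ now has a larger mean than $G_{k+1}$.

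Apply (5) to the event that $\sigma^{\mathsf G}$ is played at most $T/2$ times. By consistency and Markov's inequality, the divergence between the two $T$-round histories is at least $(1-o(1))\ln T$.

Let $N_{e,k}$ count the rounds that split $(e,k)$, and write $N_e=N_e(T)$. By Lemma D.2 and $x_k^2/w_k^2\le4/H$,
$$(1-o(1))\ln T\le24\cdot32^2\Big(\frac{4\,\mathbb EN_e}H+x_k^2\,\mathbb EN_{e,k}\Big).$$
Average these inequalities over $k\in K$ with weights proportional to $x_k^{-2}$. Since $\sum_kN_{e,k}\le2N_e$ and $\sum_kx_k^{-2}\ge H$, the averaged bracket is at most $6\,\mathbb EN_e/H$. ∎

### D.3 The Logarithmic Term of Theorem 5.2

In the rest of this appendix, $C$ is sufficiently large and $n'=n-m$. In particular,
$$\binom{n'}{j+1}\ge16\binom{n'}j\qquad(0\le j<m).\tag{6}$$
Each round also draws independent coins $\eta_S$ for the nonempty feasible sets $S$. They are fair unless stated otherwise, and $\eta_\emptyset=0$.

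**The base instance.** Fix a maximal sequence $\langle G_0,\dots,G_m=G\rangle$. Let $w=\lfloor m^{1/3}\rfloor$, and let $K$ consist of the positive multiples of $2w$ that are at most $m/2$. Set every $w_k=w$. Then $|K|=\Theta(m^{2/3})$, and the windows are disjoint and avoid $0$ and $m$.

Let $\beta=1/128\ge3\Delta$. Put $b(G_{k+1})=\Delta$ for $k\in K$, and $b(G_{k+1})=\beta$ for the other levels $k$. Put $b=0$ on all other sets. Define
$$f_t(S)=|S|/2+b(S)+Z(S)+\eta_S/16 .$$
The marginals lie in $[0,1]$. The fixed sequence is greedy, with minimum unit gap $\Delta$. Each round with $S^t\ne G$ has regret at least $\beta$.

**The alternatives.** Choose $k\in K$ and distinct $y_1,\dots,y_{m-k}\notin G$. Put $B_j=G_k\cup\{y_1,\dots,y_j\}$. Make three changes.

- Apply the shift $(y_1,k,32\Delta)$. This raises the mean of $B_1$ by $2\Delta$, and no mean by more.
- For $2\le j<m-k$, give $\eta_{B_j}$ mean $48\Delta$. This raises the mean of $B_j$ by $3\Delta$.
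- Give $\eta_{B_{m-k}}$ mean $1/4$. This raises the mean of $B_{m-k}$ by $2\beta$.

The greedy sequence is now $G_0,\dots,G_k,B_1,\dots,B_{m-k}$, with minimum unit gap $\Delta$. To verify this, compare the *bonuses* $\bar f(S)-|S|/2$.

- At a level $j<k$ in $K$, no bonus has changed.
- At any other level $j<k$, the greedy set has bonus $\beta$ and its rivals have at most $2\Delta$.
- At level $k$, the set $B_1$ has bonus $2\Delta$ and its best rival has $\Delta$.
- At later levels, the next $B_j$ has bonus at least $3\Delta$ and its rivals have at most $2\Delta$.

The set $B_{m-k}$ is also optimal. So every round has nonnegative regret, and a round with $S^t=G$ has regret $\beta$.

**The divergence.** Draw $(k,y)$ uniformly, and fix a decision sequence. It visits $y_1$ with probability at most $1/n'$. It splits $(y_1,k)$ with probability at most $2/(n'|K|)$. Given $k$, it contains $B_j$ with probability at most $1/\binom{n'}j$.

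By (6) and $m-k\ge m/2$,
$$\sum_{j=2}^m\binom{n'}j^{-1}=O(n^{-2}),\qquad\binom{n'}{m-k}^{-1}=O(4^{-m}n^{-2})=O(\Delta^2n^{-2}).$$
The feedback is a function of $Z$ along the sequence and of the independent coins of its sets. By Lemmas D.1 and D.2, the average divergence of one round is therefore
$$O\Big(\Delta^2\Big(\frac1{nw^2}+\frac1{n|K|}+\frac1{n^2}\Big)\Big)=O(1/A),\qquad A:=\frac{nm^{2/3}}{\Delta^2}.$$
It is zero if the sequence ends in $G$.

Let $N$ count the rounds with $S^t\ne G$, and let $\mathbb E_0$ refer to the base instance. By the chain rule, some alternative has total divergence $\kappa=O(\mathbb E_0N/A)$ from the base instance.

If $\kappa\ge\frac14\ln T$, the regret on the base instance is at least $\beta\,\mathbb E_0N=\Omega(A\ln T)$. Otherwise apply (5) to $\{N\ge T/2\}$. The two regrets then sum to at least $\beta T^{3/4}/4$, which is $\Omega(A\ln T)$ because $\sqrt T\ge A$. In both cases some instance has regret $\Omega(nm^{2/3}\ln T/\Delta^2)$.

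### D.4 The Horizon-Free Term of Theorem 5.2

**The instance.** Draw distinct $g_1,\dots,g_m$ uniformly at random. Put $G_j=\{g_1,\dots,g_j\}$ and $G=G_m$. Give each $\eta_{G_j}$ with $j\ge1$ mean $16\Delta$, and let
$$f_t(S)=|S|/2+\eta_S/16+\tfrac14\big(|S\cap G|-m/2\big)_+ .\tag{7}$$
The marginals lie in $[0,1]$. The sequence $\langle G_j\rangle$ is greedy with minimum unit gap $\Delta$, and $G$ is optimal.

Call a round *poor* if $|S^t\cap G|\le m/2$. Its regret is at least $m/8$. For $k+1\le m/2$ and $e\notin G$, we have $\Delta(e|G_k)=\Delta$ and $\Delta^*(e|G_k)\ge m/8$. So $\Lambda=\Theta(nm^2/\Delta^2)$, as stated in Section 3.1.

Set
$$M=10^{-8}/\Delta^2,\qquad s=\lfloor10^{-3}n'M\rfloor,\qquad q=\lfloor m/8\rfloor,\qquad T_0=\lfloor qs/2\rfloor.$$
Then $T_0=\Theta(mn/\Delta^2)$ and $T_0\le T$. We show that the first $T_0$ rounds are all poor with probability at least $1/2$. The last term of (7) vanishes on every set observed in a poor round. Deleting that term therefore does not change this probability.

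**Change of measure.** Let $P$ be the joint law of $(g_j)$ and the game with that term deleted. Let $P_i$ be the same law with $\eta_{G_j}$ made fair for all $j\ge i$.

Let $h_j(t)$ count the rounds up to $t$ whose sequence contains $G_j$, and put $h_{\ge i}=\sum_{j\ge i}h_j$. Let $\tau_i$ be the first round with $h_{\ge i}>M$, capped at $T_0$. Then $\tau_1\le\tau_2\le\cdots$.

Let $\mathcal H_i$ record $(g_j)$, the sequences chosen in rounds up to $\tau_i$, and the feedback of the rounds before $\tau_i$. This feedback includes at most $M$ coins whose laws differ between $P_i$ and $P$. By the chain rule, the divergence from $P_i$ to $P$ on $\mathcal H_i$ is at most $24(16\Delta)^2M<10^{-4}$. Pinsker's inequality gives
$$P(F)\le P_i(F)+0.01\quad\text{for every event }F\text{ determined by }\mathcal H_i.\tag{8}$$

Under $P_i$, condition on $g_1,\dots,g_{i-1}$ and on all played sequences. The tuple $(g_i,\dots,g_m)$ is still uniform. A given sequence thus contains $G_j$, for $j\ge i$, with probability at most $1/\binom{n'}{j-i+1}$. By (6), the conditional expected increments in one round are
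$$\text{at most }2/n'\text{ for }h_{\ge i},\qquad\text{at most }5/n'^2\text{ for }h_{\ge i+1}.\tag{9}$$

**Each pair of levels takes $s$ rounds.** Let $\nu_i$ be the first round with $h_i>M/2$. Define
$$A_i=\{h_{\ge i+1}(\tau_i)>M/2\},$$
$$F_i=\{\nu_i\le\tau_{i+1}\le\nu_i+s,\ \ h_{\ge i+1}(\tau_{i+1})-h_{\ge i+1}(\nu_i)>M/2\}.$$
These events are determined by $\mathcal H_i$ and $\mathcal H_{i+1}$, respectively.

By (9) and Markov's inequality, $P_i(A_i)\le10T_0/(Mn'^2)\le0.01$. The time $\nu_i$ depends only on $G_i$ and the played sequences. So (9), applied under $P_{i+1}$ to the $s$ rounds after $\nu_i$, gives $P_{i+1}(F_i)\le4s/(Mn')\le0.01$. By (8), each $A_i$ and $F_i$ has $P$-probability at most $0.02$.

Suppose that $\tau_{i+1}<T_0$ and that none of $A_{i-1},A_i,F_i$ occurs. Then $h_i(\tau_{i-1})\le M/2<h_i(\tau_i)$, so $\tau_{i-1}<\nu_i\le\tau_i$. Also $h_{\ge i+1}(\nu_i)\le M/2$, while $h_{\ge i+1}(\tau_{i+1})>M$. Since $F_i$ fails,
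$$\tau_{i+1}>\nu_i+s>\tau_{i-1}+s.$$

Apply this for $i=2,4,\dots,2q$. If $\tau_{2q+1}<T_0\le qs/2$, then $A_{i-1}\cup A_i\cup F_i$ must occur for at least $q/2$ of these $q$ indices. Markov's inequality gives $P(\tau_{2q+1}<T_0)\le0.12$.

**The early rounds are poor.** A round that is not poor contains more than $m/4$ of the elements $g_{2q+1},\dots,g_m$. Under $P_{2q+1}$, the probability of such a round by time $T_0$ is at most
$$T_0\,2^m(m/n')^{m/4}\le mn\,8^m(m/n')^{m/4}\le2m^2\,2^{16-m}\le0.01 .$$
Here we used $\Delta\ge2^{-m}$, $m/n'\le2^{-16}$ and $m\ge C$. By (8), all rounds up to $\tau_{2q+1}$ are poor with $P$-probability at least $0.98$.

Hence the first $T_0$ rounds are all poor with probability at least $0.86$. Some choice of $(g_j)$ therefore has regret at least $T_0m/16=\Omega(nm^2/\Delta^2)$. Taking the worse of this instance and the one from Appendix D.3 proves Theorem 5.2. ∎
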